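# Learning Invariant Subgraphs from a Single Environment by Random Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph learning seeks the subgraph whose relation to the label survives distribution shifts. Without environment labels, this is impossible in general. We solve the problem for graphs whose spurious edges, or nodes, are each missing independently with probability at least $\delta>0$. This covers a motif planted in any edge-independent random graph with edge probabilities at most $1-\delta$, however the background depends on the label.

We introduce a test that runs a subgraph extractor twice, before and after a random deletion. For every extractor, of any architecture, its failure rate bounds the number of spurious edges selected. We characterize when the invariant subgraph is identifiable, and show that a loss built from the test recovers it whenever it is. The rate is independent of graph size, of the number of environments and of the strength of the spurious correlation, and its dependence on $\delta$ is optimal. As a consequence, one training environment suffices for min-max optimal out-of-distribution (OOD) prediction. We also give an exact linear program for bounded motifs and a sharp threshold for noisy invariant subgraphs.

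## 1 Introduction

A graph classifier often fails on new data because it relied on a part of the graph that only happened to predict the label. The invariance principle [16, 17] recommends using only the part whose relation to the label is stable. Chen et al. [1] brought this principle to graphs with CIGA. They split a graph into an invariant subgraph $G_c$ and a spurious subgraph $G_s$, and train a *featurizer* to extract $G_c$ without environment labels.

Two obstacles have since become clear. First, models that exchange the roles of $G_c$ and $G_s$ can generate the same pooled data [2, 3]. Second, a featurizer that sees the whole graph can infer the label from one part and encode it in its choice of another [8]. High accuracy therefore says little about what was extracted.

> *Can the data alone certify that a featurizer of arbitrary architecture has found the invariant subgraph?*

We show that they can, once the spurious part contains some independent randomness. Our framework, **D**eletion-tested **I**nvariant **G**raph **L**earning (DIGL), deletes a few edges at random and checks the featurizer's response. The selection must stay the same if it was untouched. The featurizer must report damage if one selected edge was removed. We prove the following.

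- **Certificate.** The failure rate bounds the spurious content of every featurizer (Theorem 3.3).
- **Identifiability.** The invariant subgraph can be safely recovered exactly when deleting any one of its edges leaves the support of the data. DIGL succeeds in every such case (Theorem 3.4).
- **OOD generalization.** Minimizing the empirical loss gives a fast, size-free rate and a guarantee in all environments at once. A lower bound matches the rate (Theorem 3.5).
- **Computation and noise.** A linear program recovers bounded, uniquely occurring motifs exactly (Theorem 3.6). When invariant edges can also be missing, it suffices that they be more reliable than spurious ones (Theorem 3.7).

| Method | Environment labels | What separates $G_c$ from $G_s$ |
|---|---|---|
| CIGA [1] | No | $G_c$ has lower entropy given the label |
| GALA [3] | No | Environments vary, with consistently ordered correlation strengths |
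| LECI [5] | Yes | Independence from environment and label |
| EQuAD [6] | No | $G_s$ is larger |
| CIG [7] | No | The label is independent of $G_s$ given $G_c$ |
| **DIGL** | **No** | **Spurious edges or nodes are independently missing** |

**Related Work.** The closest results are those of GALA [3], which proves impossibility in general and identification under conditions on the training environments. DisC [4] assumes the ordering of strengths opposite to CIGA's. CIG [7] guarantees that the selection contains $G_c$, but allows extra structure. To our knowledge, the identification results in this line are population statements, and none bounds the error of an arbitrary featurizer. Work on recovering general planted subgraphs [11, 12] assumes a known motif and an Erdős–Rényi background, possibly altered by a monotone adversary. Here the motifs and the background are both unknown.

Each half of our test has a precedent in explainability. Stability outside the selection resembles the extension sufficiency test [8] and self-consistency [9]. Sensitivity inside it resembles fidelity metrics [10]. Those criteria compare an explanation with a model, whereas our theorem compares it with the true invariant subgraph.

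We borrow random edge deletion from DropEdge [18], further corruption of noisy data from Noisier2Noise [14], and perturbation of worst-case inputs from smoothed analysis [15]. Our main proof is in the spirit of agreement testing [13]. Asking for features that are invariant in every explanation of the data follows [16].

## 2 OOD Generalization on Graphs through the Lens of Smoothing

### 2.1 Problem Setup

Graphs are finite, have attributes from a countable set, and are observed up to isomorphism. Labels lie in a finite set $\mathcal Y$. The *units* of a graph are its edges or its nodes, and either choice works throughout. For a set $W$ of units, $G[W]$ is the subgraph they induce, with its attributes. When units are edges, isolated nodes are discarded.

An *environment* $e$ is a distribution of triples $(G,U_c,Y)$, where $U_c$ is a set of at most $k$ *invariant* units. All other units are *spurious*. The pair $(G_c,Y)$, with $G_c=G[U_c]$, has the same law in every environment.

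The possible values of $G_c$ are the *motifs*, and the empty graph is allowed. An *occurrence* of $H$ in $G$ is a set $A$ of units with $G[A]\cong H$. Let $\xi_e$ be the probability that some occurrence of a motif is not contained in $U_c$. Call $e$ *admissible* if $\xi_e=0$.

Write $R^e$ for the classification error in $e$, and put $R^*=\min_f\Pr(f(G_c)\ne Y)$. This is the min-max risk over admissible environments. Indeed, the environment with no spurious units forces risk $R^*$, and classifying the largest occurrence of a motif attains it.

The learner receives $N$ independent pairs $(G_i,Y_i)$ from a mixture of environments, possibly a single one. It sees neither $U_c$ nor the environment, and it does not know the motifs.

### 2.2 Graph Generation Process

We assume that the training distribution has the following structural causal model (SCM).

**Assumption 2.1 ($(k,\delta)$-Smoothed SCM).** First, $\Omega=(T,U_c,Y)$ is drawn from an arbitrary law. Here $T$ is a graph, called the *template*, and $U_c$ is a set of at most $k$ of its units. Then $G$ is obtained from $T$ by deleting each unit outside $U_c$ independently with probability $\delta\in(0,1)$.

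The template may depend on the motif, the label and the environment in any way. Thus the fully informative, partially informative and mixed dependence patterns of [1] are all allowed. Three families satisfy the assumption.

1. **Edge-independent backgrounds.** Given any latent variables, each pair of nodes outside the motif's edge set is joined independently with probability $p_{ij}\le1-\delta$. Put that pair in the template with probability $p_{ij}/(1-\delta)$. This includes block models and graphons of any size whose edge probabilities obey the bound.
2. **Poisson backgrounds.** Given any latent variables, the spurious nodes form a finite Poisson process, and edges are generated from their positions. With nodes as units, this is smoothed for every $\delta<1$.
3. **Imperfect recordings.** An adversary builds the graph, and each spurious unit then goes unrecorded with probability $\delta$.

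A deletion can be split into two rounds, with the first absorbed into the template. Hence a $(k,\delta)$-smoothed SCM is also smoothed at every smaller rate. We set

$$\beta=\min\{\delta,\ 1/(8k)\}$$

and use the representation with rate $\beta$ unless stated otherwise.

### 2.3 Challenges of Identifying the Invariant Subgraph

**Does intra-class mutual information identify $G_c$?** CIGA constrains the featurizer to maximize $I(\widehat G_c;\widetilde G_c\mid Y)$, where the two subgraphs are extracted from two graphs of the same class. If the graphs are drawn independently given the class, this quantity is zero for every featurizer.

For example, let $Y$ be a uniform sign and let $G$ consist of two disjoint edges. The invariant edge has color $(1,Y)$. The spurious edge has color $(2,Y)$ in training and $(2,-Y)$ at test time. Selecting the spurious edge solves both CIGA objectives and gives test error one. Appending an environment index to the second color gives the same conclusion with several training environments. So Theorem 3.1 of [1] does not hold as stated.

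**Does smoothing alone help?** Suppose the spurious edge is sometimes missing. A featurizer can select it when present and fall back on the invariant edge otherwise. This still predicts every training label. Smoothing breaks the symmetry behind the impossibility results [2, 3], but a new objective is needed to use it.

## 3 A Deletion Principle for OOD Generalization on Graphs

### 3.1 Invariance as Indispensability

A *featurizer* $g$ is an isomorphism-equivariant map from a labeled graph to either a set of at most $k$ of its units or a symbol $\bot$, meaning "damaged." It may ignore the label. We abbreviate $g(G,Y)$ to $g$. The symbol $\bot$ differs from $\emptyset$ as an output, but counts as empty in set operations. The identification error is

$$\operatorname{err}(g)=\mathbb E\,|g\,\triangle\,U_c|.$$

**Definition 3.1.** Let $\mathcal S$ be the support of the training law of $(G,Y)$.

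- The invariant subgraph is *indispensable* if, almost surely, $(G-v,Y)\notin\mathcal S$ for every $v\in U_c$.
- A featurizer is *safe* if it almost surely selects only invariant units in every smoothed SCM that generates this law of $(G,Y)$.

### 3.2 Deletion-Tested Learning Framework

**Definition 3.2 (Deletion Test).** Draw $(G,Y)$. Delete each unit of $G$ independently with probability $\beta$, leaving a set $B$. Put $A=g(G,Y)$ and $A'=g(G[B],Y)$. The test *fails* in any of these cases:

- **(T1)** $A=\bot$;
- **(T2)** no unit of $A$ was deleted and $A'\ne A$;
- **(T3)** exactly one unit of $A$ was deleted and $A'\ne\bot$.

Let $\varepsilon(g)$ be the failure probability.

Both comparisons are needed. Without (T3), selecting the unit with the largest attribute passes. Without (T2), a featurizer can select anything on graphs of typical size and return $\bot$ on smaller ones.

**Optimization objective.** We ask for the largest selection that passes the test:

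$$\text{(DIGLv1)}\qquad\min_g\ \mathcal L(g)=\frac{32}{\beta}\,\varepsilon(g)-\mathbb E|g|.\tag{1}$$

Evaluating this takes two forward passes per graph. It requires only an upper bound on the motif size and a lower bound on $\delta$.

### 3.3 Theoretical Analysis and Practical Discussions

**Theorem 3.3 (The Test Certifies Invariance).** *In every $(k,\delta)$-smoothed SCM, every featurizer satisfies*

$$\mathbb E|g\setminus U_c|\le\frac{8\,\varepsilon(g)}{\beta}
\qquad\text{and}\qquad
\operatorname{err}(g)+\frac{16\,\varepsilon(g)}{\beta}\le\mathcal L(g)+\mathbb E|U_c|.$$

Nothing is assumed about the motifs beyond their size. One cannot prove this by treating $G[B]$ as another typical sample, because on large graphs its size gives it away. We instead draw three graphs from the same template and compare the featurizer on their intersections.

**Theorem 3.4 (DIGL Identifies Whenever Identification Is Possible).** *In a $(k,\delta)$-smoothed SCM, the following are equivalent.*

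*(a) Some safe featurizer equals $U_c$ almost surely.*

*(b) The invariant subgraph is indispensable.*

*(c) Some featurizer attains $\mathcal L(g)=-\mathbb E|U_c|$.*

*When they hold, every featurizer satisfies*

$$\operatorname{err}(g)\le\mathcal L(g)-\min_{g'}\mathcal L(g').$$

*When they fail, a competing SCM witnessing the failure of (a) can be chosen $(2k,\delta/2)$-smoothed.*

Thus the excess value of an observable loss bounds the error against subgraph annotations that the learner never sees.

**From identification to prediction.** Let $\mathcal F$ be a finite class of featurizers, such as all networks of one architecture with finite-precision weights. Let $\widehat g$ minimize the empirical version of (1) over $\mathcal F$, using one deletion per training graph. For $\eta\in(0,1)$, put

$$\mathrm{opt}=\min_{g\in\mathcal F}\Big\{\frac{32\,\varepsilon(g)}{\beta}+\operatorname{err}(g)\Big\},
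\qquad
\Delta=5\,\mathrm{opt}+\frac{5120\log(4|\mathcal F|/\eta)}{\beta N}.$$

We have $\mathrm{opt}=0$ if $\mathcal F$ contains a featurizer as in Theorem 3.4(c). Otherwise, $\mathrm{opt}$ accounts for limited expressivity and for violations of indispensability.

Given $p\in(0,1]$, define a predictor $\widehat f$ as follows.

1. Annotate each training graph with the isomorphism type of the subgraph selected by $\widehat g$.
2. Keep each type that annotates more than $pN/4$ graphs, and give it the most common label among them. These types form the *dictionary*.
3. On a test graph, return the label of a largest occurrence of a dictionary entry. Return any label if there is none.

Let $m(p)$ be the total probability of the motifs that individually have probability less than $p$.

**Theorem 3.5 (One Environment Suffices).**

*(i) With probability at least $1-\eta$, both $\operatorname{err}(\widehat g)$ and the average of $|\widehat g\triangle U_c|$ over the training graphs are at most $\Delta$.*

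*(ii) Suppose $p\ge4\Delta$ and $N\ge(8/p)\log(1/(p\eta))$. With probability at least $1-3\eta$, simultaneously for every environment $e$,*

$$R^e(\widehat f)\le R^*+\xi_e+m(p)+2\Delta+\sqrt{\frac{2\big(p^{-1}\log|\mathcal Y|+\log(2/\eta)\big)}{N}}.$$

*If $Y$ is a function of $G_c$, the last two terms can be dropped.*

*(iii) Let $K\ge16$, $\delta\le1/2$ and $p\le1/4$. There are $K$ different $(1,\delta)$-smoothed SCMs and a class of $K$ featurizers with $\mathrm{opt}=m(p)=R^*=0$ in each, such that the following holds for $N\le\log K/(32\delta p)$. Every learner has expected identification error at least $3p/4$ in one of the SCMs. Every learner also has, for one of the SCMs, expected risk at least $3p/8$ in an admissible environment.*

The test environments in (ii) need not be smoothed, and their spurious parts need not resemble anything seen in training. By (iii), the rate $\log|\mathcal F|/(\beta N)$ is optimal up to an absolute constant when $\delta\le1/(8k)$.

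**An efficient implementation.** Suppose we have a list of $d$ nonempty patterns, each with at most $k$ units, that includes all motifs. Let $x_F(G)$ count the occurrences of pattern $F$, and let $|F|$ be its number of units. Consider

$$\max_{w\ge0}\ \sum_{i=1}^N\sum_F|F|\,w_F\,x_F(G_i)
\quad\text{s.t.}\quad
\sum_Fw_F\,x_F(G_i)=1\ \text{ for all }i.\tag{2}$$

For fixed $k$, this linear program can be built and solved in time polynomial in $N$, $d$ and the graph size.

**Theorem 3.6 (Exact Recovery by Linear Programming).** *Suppose that $U_c$ is almost surely the only occurrence of a motif in $G$, and that each motif has probability at least $p$. Let*

$$N\ge\frac{4d+16\log(1/\eta)}{\beta p}.$$

*With probability at least $1-\eta$, every motif appears in the sample. Moreover, every solution of (2) gives weight one to each motif and weight zero to each other pattern appearing in the sample.*

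**Noisy invariant subgraphs.** Now let invariant units be missing too. Given the template, units survive independently: spurious ones with probability $b$, and each invariant unit $v$ with probability $q_v\ge a$, where $0<b<a\le1$. Smaller spurious probabilities can again be absorbed into the template. Assume $U_c\ne\emptyset$, and let the motifs be the values of $T[U_c]$.

Here featurizers abstain by returning $\emptyset$. The *strict test* keeps each observed unit with probability $b$. It requires $A'=A$ if $A\subseteq B$, and $A'=\emptyset$ otherwise. Write $\varepsilon'(g)$ for its failure probability. With $\theta=(ab)^{-1/2}$, the objective is

$$\text{(DIGLv2)}\qquad\max_g\ \mathcal J(g)=\mathbb E\big[\theta^{|g|}\mathbf 1\{g\ne\emptyset\}\big]-16(\theta/b)^{2k}\varepsilon'(g).$$

The ideal output $A^\circ$ is $U_c$ if all invariant units survive, and $\emptyset$ otherwise. Put $\mathcal J^\circ=\mathbb E[\theta^{|A^\circ|}\mathbf 1\{A^\circ\ne\emptyset\}]$.

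**Theorem 3.7 (Sharp Reliability Threshold).** *If $a>b$, every featurizer satisfies*

$$\Pr(g\ne A^\circ)\le\frac{2}{a-b}\big(\mathcal J^\circ-\mathcal J(g)\big).$$

*The value $\mathcal J^\circ$ is attained if $U_c$ is always the only occurrence of a motif in the template. If instead $a\le b$, there are two such models with the same law of $(G,Y)$ and disjoint invariant subgraphs.*

This gives a working counterpart, unit by unit, to the assumption in [1] that invariant features are better clustered.

**Discussions and implications.** Theorem 3.3 also audits a deployed model. Let $g$ ignore labels, and let $f_c$ classify the selected subgraph. In any $(k,\delta)$-smoothed environment $e$,

$$R^e(f_c\circ g)\le\Pr(f_c(G_c)\ne Y)+\mathbb E|U_c|+\mathcal L_e(g),$$

where $\mathcal L_e$ is the loss (1) in $e$. The first two terms are the same in every environment. The last can be estimated from unlabeled graphs of $e$, with no overlap condition.

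All four remaining sections of proofs and the proof of Theorem 3.3 are in Appendix A.

## 4 Case Studies

Let $\mathcal H_y$ be the set of motifs of class $y$. Consider the featurizer that returns the occurrence of a member of $\mathcal H_Y$ if there is exactly one, and $\bot$ otherwise. Let $\zeta$ be the probability that such an occurrence other than $U_c$ exists. Outside that event, the featurizer returns $U_c$ and passes the test, because deletion creates no occurrences. Any class containing it therefore has

$$\mathrm{opt}\le(32/\beta+k)\zeta\le33\zeta/\beta.\tag{3}$$

If there are at most $M$ motif–label pairs, drawn from $d$ patterns, we can take $\log|\mathcal F|\le M\log(d|\mathcal Y|+1)$.

**Planted subgraphs.** Let each class have one unknown motif, placed uniformly in an Erdős–Rényi graph of density at most $7/8$. Size and density may depend on the label and the environment. Given the graph and these parameters, all copies of the motif are equally likely to be the planted one. So even an oracle that knows the motif errs with probability at least $\zeta/2$. By (3), DIGL has error

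$$O\Big(k\zeta+\frac{k\log(4|\mathcal F|/\eta)}{N}\Big).$$

Its limiting error is thus within a factor $O(k)$ of the oracle's error probability.

**Sparse inhomogeneous backgrounds.** Take finitely many connected motifs, none containing another, each with minimum degree at least two and more edges than nodes. Houses are an example. Let the background have $n$ nodes and arbitrary edge probabilities of order at most $1/n$.

Any further occurrence that uses $t$ nodes outside the planted motif needs at least $t+1$ spurious edges. A first-moment bound gives $\zeta,\xi_e=O(1/n)$. Theorem 3.5 then gives risk tending to $R^*$ as $n,N\to\infty$, even if background attributes determine every training label.

**Two-piece graphs.** The counterexamples of [3] join an invariant piece to a spurious piece. Suppose that neither the spurious piece nor the joining edges create another occurrence of a motif. If each spurious edge is missing with probability $\delta$, then $\zeta=0$. The invariant piece is recovered for every $\delta>0$, whichever piece predicts the label better.

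## 5 Conclusions

Independent randomness in the spurious subgraph can replace environment labels. One consistency test then certifies any featurizer, recovers the invariant subgraph whenever it is safely recoverable, and leads to min-max optimal prediction.

The results have three limitations. Spurious units that are never missing fall outside the guarantee, as the impossibility results require. We give no efficient way to minimize (1) over general networks, and we report no experiments. Finally, the penalty in DIGLv2 is exponential in $k$ unless $1-b=O(1/k)$.

## Appendix A Theory and Proofs

When $\Omega$ is fixed, we write $g(W)$ for $g(T[W],Y)$. We repeatedly use $k\beta\le1/8$.

### A.1 Proof for Theorem 3.3

Fix $\Omega$. Let $\varepsilon$ be the conditional failure probability and $s$ the conditional mean of $|g\setminus U_c|$. We show that $\beta s\le8\varepsilon$.

Draw three independent copies $V_0,V_1,V_2$ of the set of surviving units. Put $A_i=g(V_i)$ and $s_i=|A_i\setminus U_c|$.

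**Step 1: four tests.** In the deletion test, the event $U_c\subseteq B$ has probability at least $1-k\beta\ge7/8$. Conditioned on it, the unit sets before and after deletion have the law of $(V_i,V_i\cap V_j)$, for $i\ne j$. Each of the four pairs

$$(V_i,\,V_0\cap V_i),\qquad(V_0,\,V_0\cap V_i),\qquad i=1,2,$$

therefore fails the test with probability at most $8\varepsilon/7$.

**Step 2: a selected spurious unit is lost.** Define

$$D=\{A_1\not\subseteq V_2\}\cap\{A_1\cup A_2\subseteq V_0\}.$$

Given $V_1$, the first event has probability

$$1-(1-\beta)^{s_1}\ge\beta s_1(1-k\beta/2)\ge\tfrac{15}{16}\beta s_1.$$

Given $V_1$ and $V_2$, the second has probability at least $1-2k\beta\ge3/4$. Hence $\Pr(D)\ge\frac{45}{64}\beta s$.

**Step 3: double deletions are rare.** Let $X$ be the event that $|A_0\setminus V_i|\ge2$ for some $i\in\{1,2\}$. Only spurious units can be missing from $V_i$, so

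$$\Pr(X)\le2\beta^2\,\mathbb E\binom{s_0}{2}\le k\beta^2s\le\tfrac18\beta s.$$

**Step 4: on $D\setminus X$, some test fails.** Suppose all four pass. By (T1), none of $A_0,A_1,A_2$ is $\bot$. Fix $i\in\{1,2\}$. Since $A_i\subseteq V_0\cap V_i$, condition (T2) for the pair starting at $V_i$ gives

$$g(V_0\cap V_i)=A_i\ne\bot.$$

Now consider the pair starting at $V_0$. At most one unit of $A_0$ is deleted, because $X$ does not occur. By (T3), exactly one is impossible. So none is deleted, and (T2) gives $g(V_0\cap V_i)=A_0$.

Thus $A_1=A_0=A_2\subseteq V_2$, which contradicts $D$.

Combining the four steps,

$$\tfrac{37}{64}\beta s\le\Pr(D\setminus X)\le\tfrac{32}{7}\varepsilon.$$

So $\beta s\le\frac{2048}{259}\varepsilon\le8\varepsilon$. Averaging over $\Omega$ proves the first inequality. For the second, use the identity

$$|U_c|-|g|=|g\triangle U_c|-2|g\setminus U_c|.\tag{4}$$

It gives $\mathcal L(g)+\mathbb E|U_c|\ge32\varepsilon(g)/\beta+\operatorname{err}(g)-16\varepsilon(g)/\beta$. ∎

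### A.2 Proof for Theorem 3.4

Call a triple $(G,U_c,Y)$ of positive probability an *outcome*. The space is countable, so "almost surely" means "on every outcome." Deleting spurious units from an outcome gives another outcome.

**(b) implies (a) and (c).** Define $g^*=\bot$ outside $\mathcal S$. On $\mathcal S$, put

$$g^*(G,Y)=\{v:(G-v,Y)\notin\mathcal S\}.$$

In any smoothed SCM with this support, deleting a spurious unit stays in $\mathcal S$. So $g^*$ is safe. By (b), it equals $U_c$ on every outcome.

If the test deletes no invariant unit, then $(G[B],U_c,Y)$ is an outcome and the second output is $U_c$. If it deletes exactly one invariant unit $v$, then $(G[B\cup\{v\}],U_c,Y)$ is an outcome, and (b) makes the second output $\bot$. Thus $\varepsilon(g^*)=0$ and $\mathcal L(g^*)=-\mathbb E|U_c|$.

**(c) implies (b).** By Theorem 3.3, the featurizer in (c) has $\operatorname{err}(g)=\varepsilon(g)=0$. Take an outcome and $v\in U_c$. The test deletes only $v$ with positive probability, so (T3) gives $g(G-v,Y)=\bot$. By (T1), $g$ is never $\bot$ on $\mathcal S$. Hence $(G-v,Y)\notin\mathcal S$.

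**(a) implies (b).** Suppose (b) fails. Then there are outcomes $(G,U_c,Y)$ and $(G-v,U_c',Y)$ with $v\in U_c$. Put

$$G_1=G[U_c\cup U_c'],\qquad G_0=G_1-v.$$

Both graphs have at most $2k$ units, and $(G_1,U_c,Y)$ and $(G_0,U_c',Y)$ are outcomes. We modify the SCM in three steps, none of which changes the law of $(G,Y)$.

1. Pass from rate $\delta$ to rate $\delta/2$ by absorbing a first round of deletion into the template. The two outcomes above become values of $\Omega$ with positive probability.
2. Replace each of these two values by the mixture of the graphs it generates, declaring all their units invariant. The fully invariant templates $G_1$ and $G_0$, with label $Y$, now have positive weight.
3. For small $\tau>0$, remove weight $\tau(1-\delta/2)$ from the first and $\tau\delta/2$ from the second. Give weight $\tau$ to the template $G_1$ with label $Y$ and with $v$ as its only spurious unit.

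The result is a $(2k,\delta/2)$-smoothed SCM with one environment. A featurizer equal to $U_c$ in the original SCM selects $v$ on $(G_1,Y)$. In the new SCM, that unit is spurious with positive probability. So (a) fails.

Finally, Theorem 3.3 and (c) give $\min\mathcal L=-\mathbb E|U_c|$, and the stated error bound follows. ∎

### A.3 Proof for Theorem 3.5

**Part (i).** Put $\lambda=32/\beta$, and define

$$Z_g=\lambda\mathbf 1\{\text{the test fails}\}+|g\triangle U_c|,\qquad u_g=|g\setminus U_c|.$$

Both variables lie in $[0,2\lambda]$. Theorem 3.3 gives $\mathbb Eu_g\le\mathbb EZ_g/4$. Write bars for sample means. By (4), $\widehat g$ minimizes $\overline Z_g-2\overline u_g$, since the sample mean of $|U_c|$ does not depend on $g$.

Let $t=\log(4|\mathcal F|/\eta)$ and $r=10\lambda t/N$. A variable $X\in[0,2\lambda]$ has variance at most $2\lambda\mathbb EX$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,

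$$|\overline X-\mathbb EX|\le\sqrt{\frac{4\lambda t\,\mathbb EX}{N}}+\frac{4\lambda t}{3N}\le\frac{\mathbb EX}{8}+r.$$

With probability at least $1-\eta$, this holds for all $Z_g$ and $u_g$ with $g\in\mathcal F$. On that event,

$$\tfrac5{16}\mathbb EZ_{\widehat g}-3r\ \le\ \overline Z_{\widehat g}-2\overline u_{\widehat g}\ \le\ \tfrac98\mathrm{opt}+r.$$

Therefore $\mathbb EZ_{\widehat g}\le4\,\mathrm{opt}+13r$ and $\overline Z_{\widehat g}\le5\,\mathrm{opt}+16r=\Delta$. This proves (i).

**Part (ii).** By (i), at most $\Delta N\le pN/4$ training graphs are wrongly annotated. So every dictionary entry is a motif.

Let $\mathcal H_p$ be the set of motifs of probability at least $p$. It has at most $1/p$ members. By the Chernoff bound, all of them appear more than $pN/2$ times, except with probability $p^{-1}e^{-pN/8}\le\eta$. All of them then enter the dictionary.

For $f:\mathcal H_p\to\mathcal Y$, put $\alpha(f)=\Pr(G_c\in\mathcal H_p,\ f(G_c)=Y)$. By Hoeffding's inequality and a union bound, except with probability $\eta$, every $\alpha(f)$ is within

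$$\sigma=\sqrt{\frac{p^{-1}\log|\mathcal Y|+\log(2/\eta)}{2N}}$$

of its empirical version. Using the annotations in place of the true motifs changes each empirical version by at most $\Delta$. The dictionary labels maximize the annotated version. Their value of $\alpha$ is therefore within $2\Delta+2\sigma$ of the maximum.

If $Y$ is a function of $G_c$, these labels are exactly right on $\mathcal H_p$. Indeed, each such motif has more than $pN/4$ correct annotations and at most $pN/4$ incorrect ones.

Now take any environment. Outside an event of probability at most $\xi_e+m(p)$, we have $G_c\in\mathcal H_p$ and every occurrence of a motif lies in $U_c$. Then $U_c$ is the unique largest occurrence of a dictionary entry. The law of $(G_c,Y)$ does not depend on the environment, so the bound follows.

**Part (iii).** We use disjoint colored units. Let $Y$ be a uniform sign, and index the SCMs by $J\in\{1,\dots,K\}$.

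- With probability $1-2p$, the template is one invariant unit of color $(0,Y)$.
- With probability $2p$, the template is *large*. It has units of colors $(1,Y),\dots,(K,Y)$, and only unit $J$ is invariant.

Spurious units are deleted at rate $\delta$. The $J$-th featurizer selects the unit of index $0$ or $J$ if there is exactly one, and returns $\bot$ otherwise. Thus $\mathrm{opt}=m(p)=R^*=0$.

Choose $J$ uniformly. Suppose the sample has $n$ large graphs, and let $S$ be the set of indices present in all of them. The likelihood is constant on $S$ and zero elsewhere, so $J$ is uniform on $S$ given the sample. Given $n$, we have $|S|-1\sim\operatorname{Bin}(K-1,(1-\delta)^n)$. Hence

$$\mathbb E\big[\,|S|^{-1}\mid n\big]\le\frac1{K(1-\delta)^n}.$$

By Markov's inequality, $n\le8pN$ with probability at least $3/4$. In that case $(1-\delta)^n\ge e^{-2\delta n}\ge K^{-1/2}$, and the displayed expectation is at most $1/4$.

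A fresh large graph acts as one more sample, which raises this bound to at most $1/2$. The learner therefore misidentifies its invariant unit with probability at least $1/2$. The expected error is at least $2p\cdot\frac34\cdot\frac12=3p/4$.

For prediction, use the environment in which a large graph contains all $K$ units, with colors $(j,z_j)$. Here $z_J=Y$ and the other signs are independent and uniform. This environment is admissible. The vector $z$ is uniform and independent of both $J$ and the sample. For $n\le8pN$, the accuracy on large graphs is at most

$$\frac12+\frac12\,\mathbb E\Big|\frac1{|S|}\sum_{j\in S}z_j\Big|\le\frac12+\frac12\sqrt{\mathbb E|S|^{-1}}\le\frac34,$$

with expectations conditional on $n$. The expected risk is at least $2p\cdot\frac34\cdot\frac14=3p/8$. Each bound holds on average over $J$, hence for some $J$. ∎

### A.4 Proof for Theorem 3.6

Let $x(G)\in\mathbb R^d$ be the vector of counts. Let $w^*$ be the indicator vector of the motifs, so that $\langle w^*,x(G)\rangle=1$ almost surely. Put $\tau=\beta p/2$.

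**Step 1: the sample spans almost all count vectors.** Reveal the sample sequentially. As long as a fresh vector falls outside the current span with probability greater than $\tau$, each draw increases the dimension with probability greater than $\tau$. The dimension can increase at most $d$ times, and $N\tau\ge2d+8\log(1/\eta)$. So the probability that the final escape probability exceeds $\tau$ is at most

$$\Pr\big(\operatorname{Bin}(N,\tau)\le d\big)\le e^{-N\tau/8}\le\eta.$$

Assume it is at most $\tau$. Every motif then appears in the sample, since an unseen one would give escape probability at least $p$. For any feasible $w$, the vector $w-w^*$ is orthogonal to the span. Hence

$$\Pr(\langle w,x(G)\rangle\ne1)\le\tau.\tag{5}$$

**Step 2: each motif carries total weight one.** Suppose that $w$ is feasible and $\langle w,x(H)\rangle\ne1$ for some motif $H$. Fix any $\Omega$ with $G_c\cong H$.

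If every positive-weight occurrence in the template lies in $U_c$, then $\langle w,x(G)\rangle\ne1$ surely.

Otherwise, some positive-weight occurrence $A$ contains a spurious unit $v$. The rest of $A$ survives with probability at least $7/8$. Condition on the states of all units except $v$, with the rest of $A$ present. Since $w\ge0$, the presence of $v$ strictly increases $\langle w,x(G)\rangle$. At least one state of $v$ therefore gives a value other than one, and each state has probability at least $\beta$.

In both cases the conditional probability of a value other than one is at least $7\beta/8$. The overall probability is thus at least $7\beta p/8>\tau$, contradicting (5).

**Step 3: maximality selects the whole motif.** By Step 2 and feasibility, the occurrences inside the invariant set of $G_i$ carry total weight one, and all other occurrences carry weight zero. So the $i$-th term of the objective is at most the size of that invariant set. Equality holds only if the whole invariant set has weight one and every other occurrence has weight zero. The vector $w^*$ attains equality for all $i$, so every optimum does. ∎

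### A.5 Proof for Theorem 3.7

Fix $\Omega$, including the survival probabilities, and put $q_v=b$ for spurious units. All quantities below are conditional on $\Omega$. For nonempty $A$, let $\pi_A=\Pr(g=A)$.

**Step 1: a consistent featurizer rarely selects two different sets.** Draw independent surviving sets $V_0,V_1,V_2$, and put $A_i=g(V_i)$. Independently, draw sets $Q_1,Q_2$ that contain each unit $v$ independently with probability $b/q_v$. Put

$$B_i=V_0\cap V_i\cap Q_i.$$

Both $(V_i,B_i)$ and $(V_0,B_i)$ have the law of the strict test.

Given $V_1$ and $V_2$, the event $\{A_1\subseteq B_1,\ A_2\subseteq B_2\}$ has probability at least $b^{2k}$. Suppose it occurs, with $A_1$ and $A_2$ nonempty and distinct. If all four tests passed, we would have $g(B_i)=A_i\ne\emptyset$ and $g(B_i)\in\{A_0,\emptyset\}$. This would force $A_1=A_0=A_2$. Hence

$$\sum_{A\ne A'}\pi_A\pi_{A'}\le4b^{-2k}\varepsilon'.\tag{6}$$

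**Step 2: comparison with the ideal output.** Put $\rho=\sqrt{a/b}$, so that $\rho-1\ge(a-b)/2$. We have $\theta q_v\ge\rho$ for invariant units and $\theta q_v=1/\rho$ for spurious ones. In particular,

$$\mathcal J^\circ=\prod_{v\in U_c}\theta q_v\ge\rho.$$

Let $m=\sum_A\pi_A$. If $m\le\theta^{-k}/2$, then $\mathcal J\le1/2$, so $\mathcal J^\circ-\mathcal J\ge1/2\ge(a-b)/2$.

Otherwise, let $A^*$ maximize $\pi_A$, and put $t=m-\pi_{A^*}$. The left side of (6) is at least $mt$, so $t\le8\theta^kb^{-2k}\varepsilon'$. The penalty in $\mathcal J$ is therefore at least $2\theta^kt$, and

$$\mathcal J\le\pi_{A^*}\theta^{|A^*|}+\theta^kt-2\theta^kt\le\pi_{A^*}\theta^{|A^*|}-t.$$

If $A^*\ne U_c$, then $A^*$ omits an invariant unit or includes a spurious one. Thus

$$\pi_{A^*}\theta^{|A^*|}\le\prod_{v\in A^*}\theta q_v\le\mathcal J^\circ/\rho,$$

which gives $\mathcal J^\circ-\mathcal J\ge\rho-1\ge(a-b)/2$.

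If $A^*=U_c$, then

$$\mathcal J^\circ-\mathcal J\ge\Big(\prod_{v\in U_c}q_v-\pi_{U_c}\Big)+t\ge\Pr(g\ne A^\circ).$$

In every case $\mathcal J^\circ-\mathcal J\ge\frac{a-b}{2}\Pr(g\ne A^\circ)$. Averaging over $\Omega$ proves the inequality.

**Step 3: attainment and sharpness.** Suppose $U_c$ is the only occurrence of a motif in the template. Return that occurrence when it is present, and $\emptyset$ otherwise. This featurizer equals $A^\circ$ and never fails the strict test, so it attains $\mathcal J^\circ$.

If $a\le b$, take two disjoint units colored $(1,Y)$ and $(2,Y)$, each surviving independently with probability $b$. Declaring either one invariant gives a valid model, and both models have the same law of $(G,Y)$. ∎
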